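# The Short Barzilai-Borwein Step-Size Beats Every Constant Step-Size in the Mini-batch Stochastic Recursive Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MB-SARAH-BB method chooses the step size of each epoch by mixing the long and short Barzilai-Borwein (BB) steps, with weight $\tau$ on the long one. Existing theory treats such rules as substitutes for tuning. We prove that they can outperform tuning by an unbounded factor, and that $\tau$ decides whether they do. Consider quadratic finite sums of fixed dimension with nondegenerate sampling noise, an arbitrary spectrum and condition number $\kappa\to\infty$, and take inner loops slightly longer than $\kappa$. If $\tau\le\kappa^{-\delta}$ for a fixed $\delta>0$, the method reaches relative accuracy $\varepsilon$ in $O(1+\log(1/\varepsilon)/\log\kappa)$ expected epochs from every initial point. For polynomial accuracies this is a bounded number of epochs, and it is optimal up to a constant among all epoch-wise step-size rules. The best constant step size can need $(\log\kappa)^{1-o(1)}$ epochs on the same problems. Every fixed $\tau>0$ also needs an unbounded number of epochs in the worst case over initializations.

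**Keywords:** Machine learning, Mini batches, SARAH algorithm, BB step-size, Lower bounds

**MSC Classification:** 90C15 · 90C25 · 90C30

## 1 Introduction

Fitting a model to $n$ samples leads to the finite-sum problem

$$\min_{\omega\in\mathbb R^d}P(\omega)=\frac1n\sum_{i=1}^nf_i(\omega).\tag{1}$$

Our main example is least squares, $f_i(\omega)=\frac12(x_i^T\omega-y_i)^2$. Quadratic sums also describe logistic regression near its solution. We write $\kappa$ for the condition number of $P$.

The stochastic gradient method [1] has cheap iterations but converges slowly. Variance-reduced methods such as SVRG [2], SARAH [3] and MB-SARAH [4] converge linearly. They work in epochs, each consisting of one full gradient and $m$ steps on batches of size $b$. With a tuned constant step size and $n\gg\kappa$, the gradient complexity can be reduced to $O(n+n\log(1/\varepsilon)/\log(n/\kappa))$ [5].

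To avoid tuning, Tan et al. [7] computed the step size of each epoch from the BB formula [6]. Later variants include [8–10]. Yang, Wang, Peng and Zhou [11] proposed MB-SARAH-BB, which takes the convex combination of the two BB steps from Dai et al. [12] and scales it by $b/m$. The guarantees for these epoch-wise rules are weaker than those for a tuned step. The contraction per epoch in [7] is $1-\Theta(1/\kappa)$, the inner loops in [8] can have length of order $\kappa^2$, and [11] states a contraction of $1/b$ for $m$ of order $b\kappa^2$.

The experiments in [7, 11], however, sometimes show BB ahead of the best-tuned step, and those in [11] show little dependence on the mixing weight $\tau$. We therefore ask: *can the BB rule be faster than every constant step size by more than a constant factor, and for which $\tau$?* We know of no earlier theorem giving such a separation for a variance-reduced method.

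Several of our ideas have predecessors. Tracking eigencomponents is standard for deterministic BB [13, 14]; see [15] for recent sharp rates. The use of short steps to prepare a long one underlies [16], and Kelner et al. [17] interleave step sizes on problems with several known scales. Decaying steps reduce the effect of conditioning on the noise of SGD [18]. Dereziński [19] obtains a contraction of $\tilde O(d/n)$ per epoch on least squares by using a Hessian preconditioner. We show that, in fixed dimension, the unmodified short BB rule achieves a polynomially small contraction without a preconditioner or a designed schedule.

Write $m=M\kappa$. Under the assumptions of Section 2.3, our contributions are the following.

1) If $\tau\le\kappa^{-\delta}$, and in particular if $\tau=0$, MB-SARAH-BB needs $O(1+\log(1/\varepsilon)/\log\kappa)$ expected epochs (Theorem 1). The same holds for the adaptive BB rule of [16]. For suitable $n=\kappa\,\mathrm{polylog}\,\kappa$, this replaces the denominator $\log(n/\kappa)\asymp\log\log\kappa$ of [5] by $\log\kappa$ on our problem class.

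2) If $M=\kappa^{o(1)}$, every constant step size needs $\Omega(r\log\kappa/\log M)$ epochs for $\varepsilon=\kappa^{-r}$, and this is tight (Theorem 2).

3) In the same regime, the bounded epoch count is lost whenever $\tau=\kappa^{-o(1)}$ (Theorem 3). Moreover, every epoch-wise rule needs at least $(r-1)/20$ epochs (Theorem 4).

Section 2 describes the algorithms and assumptions. Section 3 proves the upper bound, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 The Algorithms

Except in Corollary 1, each $f_i$ is a convex quadratic with Hessian $H_i$, and $H=\frac1n\sum_iH_i$ is positive definite. After scaling and rotating,

$$H=\mathrm{diag}(\lambda_1,\dots,\lambda_d),\qquad 1/\kappa=\lambda_1\le\dots\le\lambda_d=1.$$

We call the coordinates *modes* and write $\|p\|_H^2=p^THp$.

### 2.1 The MB-SARAH Method

Epoch $k=0,1,\dots$ starts from $\omega_0=\tilde\omega_k$ and $v_0=g_k:=\nabla P(\tilde\omega_k)$. It computes

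$$\omega_{t+1}=\omega_t-\eta_kv_t\quad(0\le t<m),$$

$$v_t=v_{t-1}+\frac1b\sum_{i\in S_t}\big[\nabla f_i(\omega_t)-\nabla f_i(\omega_{t-1})\big]\quad(1\le t<m),$$

and returns $\tilde\omega_{k+1}=\omega_m$, as in [11]. The $S_t$ are independent uniform subsets of size $b$. With $\hat H_t=\frac1b\sum_{i\in S_t}H_i$, we have $v_t=(I-\eta_k\hat H_t)v_{t-1}$. We assume $g_0\ne0$ and count epochs by

$$\mathcal N(\varepsilon)=\min\{k:\|g_k\|^2\le\varepsilon\|g_0\|^2\}.$$

### 2.2 Barzilai-Borwein Step Size

Let $s_k=\tilde\omega_{k+1}-\tilde\omega_k$ and $y_k=g_{k+1}-g_k=Hs_k$. The long and short BB steps are

$$\alpha_k=\frac{s_k^Ts_k}{s_k^Ty_k},\qquad\beta_k=\frac{s_k^Ty_k}{y_k^Ty_k},\qquad1\le\beta_k\le\alpha_k\le\kappa.$$

Given $\eta_0>0$ and $\tau\in[0,1]$, MB-SARAH-BB sets

$$\eta_{k+1}=\frac bm\big(\tau\alpha_k+(1-\tau)\beta_k\big).\tag{2}$$

Thus $T_k:=m\eta_k$ lies in $[b,b\kappa]$ for $k\ge1$. If $s_k=0$, any $T_{k+1}$ in this range may be used.

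### 2.3 Basic Assumptions

**Assumption 1.** *There are $D\ge1$ and $\sigma>0$ such that $H_i\preceq DH$ for all $i$, and*

$$\frac1n\sum_{i=1}^n\big(p^T(H_i-H)q\big)^2\ge\sigma^2\|p\|_H^2\|q\|_H^2\qquad\text{for all }p,q\in\mathbb R^d.$$

**Assumption 2 (with exponent $A$).** *We have $n\ge2b$, $b\ge\max\{2,\log^2\kappa\}$, and $m=M\kappa$ with $b^A\le M\le\kappa$.*

**Remark 1.** Assumption 1 is invariant under invertible linear changes of variables and replication of the data, so it does not restrict the spectrum. For least squares, compactness gives some $\sigma>0$ as soon as no product of two nonzero linear forms is constant on the data. The grid $\{-1,0,1\}^d$ is an example. Its linear images realize every $H$, with $D$ and $\sigma$ depending only on $d$.

**Remark 2.** Every BB step satisfies $\eta_k\le b/M$, far below the stability limit. Without sampling noise, the constant step $\eta=1$ would be at least as good in every mode. The advantage proved below is therefore due to the noise.

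The variance formula for sampling without replacement gives

$$|p^T(\hat H_t-H)q|\le D\|p\|_H\|q\|_H,\qquad\frac{\sigma^2}{2b}\le\frac{\mathbb E\big(p^T(\hat H_t-H)q\big)^2}{\|p\|_H^2\|q\|_H^2}\le\frac{D^2}b.\tag{3}$$

An *admissible sequence* is a sequence of problems and parameters satisfying both assumptions, with $d\ge2$, $D$, $\sigma$ fixed and $A\to\infty$. Along such a sequence, $\kappa,b,M\to\infty$ and

$$\theta:=\sqrt{\log b/\log M}\to0.$$

All lemmas concern sufficiently late members of an admissible sequence. We write $X\lesssim Y$ if $X\le b^CY$ with $C$ constant along the sequence, and $X\approx Y$ if both directions hold. These relations may be chained a bounded number of times. The hidden factors are $M^{o(1)}$, and hence $\kappa^{o(1)}$. The symbol $O(\cdot)$ hides only constants.

## 3 Convergence Analysis

We first describe one epoch. We then show that a long run of typical epochs must make substantial progress.

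### 3.1 Analysis of One Epoch

Consider an epoch with initial gradient $g\neq0$, final gradient $g^+$ and step $\eta=T/m\le1$. Put

$$a_j=(1-\eta\lambda_j)^m,\qquad\phi_j=1-a_j,\qquad\rho=\frac\eta b\sum_j\phi_jg_j^2.$$

Note that $\frac12\min\{1,\lambda_jT\}\le\phi_j\le\min\{1,\lambda_jT\}$.

**Lemma 1.** *We have $g_j^+=a_jg_j+e_j$, where $\mathbb Ee_j=0$ and $\mathbb Ee_j^2\le2D^2\lambda_j\phi_j^2\rho$.*

*Proof.* Let $G=I-\eta H$ and $\xi_t=\eta(\hat H_t-H)v_{t-1}$. The $\xi_t$ are martingale differences, and $v_t=G^tg-\sum_{l=1}^tG^{t-l}\xi_l$. Since $g^+=g-\eta H\sum_{t<m}v_t$,

$$g^+=G^mg+e,\qquad e=\sum_{t=1}^{m-1}(I-G^{m-t})\xi_t.\tag{4}$$

Let $V=\eta\sum_{t<m}\mathbb E\|v_t\|_H^2$ and $\bar V=\eta\sum_{t<m}\|G^tg\|_H^2\le\sum_j\phi_jg_j^2$. By (3), $\sum_t\mathbb E\xi_{tj}^2\le D^2\lambda_j\eta V/b$. As $\eta\lambda_j\sum_{l\ge0}(1-\eta\lambda_j)^{2l}\le1$,

$$V-\bar V=\eta\sum_{t<m}\mathbb E\|v_t-G^tg\|_H^2\le\sum_{t,j}\mathbb E\xi_{tj}^2\le\frac{dD^2\eta}bV.\tag{5}$$

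Hence $V\le2\bar V$. The claim follows from $\mathbb Ee_j^2\le\phi_j^2\sum_t\mathbb E\xi_{tj}^2$. □

Define the normalized noise $\zeta_j=e_j/(\phi_j\sqrt{\lambda_j\rho})$.

**Lemma 2.** *Let $g\neq0$, $T\in[b,b\kappa]$ and a polynomial $\pi$ of degree at most two vary along the sequence. Suppose that $\pi$ has a coefficient of modulus at least $1/2$. Then $\Pr(|\pi(\zeta)|\le h)\to0$ whenever $h\to0$.*

*Proof.* Define $\bar\zeta$ by replacing $v_{t-1}$ with $G^{t-1}g$ in each $\xi_t$ in (4). By (3) and (5), $\mathbb E(\zeta_j-\bar\zeta_j)^2\le2dD^4\eta/b\to0$.

For a unit vector $p$, the variable $p^T\bar\zeta$ is the sum of the independent centered terms $\eta p_t^T(\hat H_t-H)G^{t-1}g$, where

$$(p_t)_j=p_j\frac{1-(1-\eta\lambda_j)^{m-t}}{\phi_j\sqrt{\lambda_j\rho}}.$$

We have $\|p_t\|_H^2\le1/\rho$. Also $\|g\|_H^2\le2b\rho/\eta$, because $\phi_j\ge\lambda_j/2$. Each term is therefore bounded by $D\sqrt{2\eta b}\le Db\sqrt{2/M}\to0$.

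For $l\ge m/2$ we have $1-(1-\eta\lambda_j)^l\ge\phi_j/2$. This gives $\|p_t\|_H^2\ge1/(4\rho)$ for $t\le m/2$, and

$$\eta\sum_{1\le t\le m/2}\|G^{t-1}g\|_H^2\ge\frac14\sum_j\phi_jg_j^2.$$

By (3), it follows that $\sigma^2/32\le\mathrm{Var}(p^T\bar\zeta)\le D^2$.

Divide $\pi$ by its largest coefficient in modulus. Every subsequence has a further subsequence along which these polynomials converge to some $\pi_\infty\ne0$ and the covariance of $\bar\zeta$ converges. By Lindeberg's theorem, $\zeta$ then converges in law to a nondegenerate Gaussian vector. The zero set of $\pi_\infty$ has Gaussian measure zero, which proves the claim. □

For each mode $i$, define

$$T_i^*=\frac{\log(m\lambda_i)}{2\lambda_i},\qquad Q_i(g)=\sum_j\Big(1-\frac b{\lambda_jT_i^*}\Big)\big(1-e^{-\lambda_jT_i^*}\big)^2g_j^2.$$

At $T=T_i^*$, the decay of mode $i$ balances the noise. The form $Q_i$ is nearly zero when the short BB rule reproduces this value of $T$.

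Call an epoch with $T\in[b,b\kappa]$ *regular* if it satisfies the following two conditions, where $y=g^+-g$. First, for all $j$ and with hidden factors at most $b$,

$$(g_j^+)^2\approx a_j^2g_j^2+\lambda_j\phi_j^2\rho,\qquad y_j^2\approx\phi_j^2(g_j^2+\lambda_j\rho),\qquad e_j^2\lesssim\lambda_j\rho.\tag{6}$$

Second,

$$|Q_i(g^+)|\ge\theta\|e\|^2\qquad\text{whenever }\lambda_i\le\kappa^{-1/2}.\tag{7}$$

**Lemma 3.** *An epoch is regular with probability $1-o(1)$, uniformly in $g\ne0$ and $T\in[b,b\kappa]$.*

*Proof.* The upper bounds in (6) follow from Lemma 1 and Markov's inequality. Divide $g_j^+$ or $y_j$ by the square root of the corresponding right-hand side. The result is affine in $\zeta_j$, with a coefficient vector of length one. Lemma 2 therefore gives the lower bounds.

If $\lambda_i\le\kappa^{-1/2}$, then $T_i^*/b\to\infty$. Hence the coefficient of $\zeta_d^2$ in $Q_i(g^+)/\rho$ tends to one. By Lemma 2, $|Q_i(g^+)|\ge\sqrt\theta\rho$ with probability $1-o(1)$. By Markov's inequality, $\|e\|^2\le\rho/\sqrt\theta$ with probability $1-o(1)$. Together these give (7). Uniformity holds because $g$ and $T$ were arbitrary along the sequence. □

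### 3.2 Runs of Regular Epochs

Fix $\delta\in(0,1]$ and suppose that $\tau\le\kappa^{-\delta}$. Then

$$b\beta_k\le T_{k+1}\le b(\beta_k+\kappa^{1-\delta}).\tag{8}$$

Set

$$\gamma=\delta/10,\quad c=2^{-15}\gamma,\quad J=\lceil10/c\rceil,\quad K_1=(2d+1)^J+1,\quad K=2d(K_1+12).$$

Consider $K$ consecutive regular epochs, renumbered $0,\dots,K-1$. We attach the epoch index to the notation of Section 3.1 and put

$$F_k=\sum_j\frac{g_{kj}^2}{\lambda_j}=2\big(P(\tilde\omega_k)-\min P\big),\qquad Y_k=\|y_k\|^2,\qquad Z_k=\sum_j\frac{y_{kj}^2}{\lambda_j}=\beta_kY_k.$$

Since $\rho_k\le\|g_k\|^2\le F_k$ and $\phi_{kj}\gtrsim T_k/\kappa$, relation (6) gives, for $l\ge k$,

$$F_l+Z_l\lesssim F_k,\qquad\|g_l\|^2+Y_l\lesssim\|g_k\|^2,\qquad Z_k\gtrsim(T_k/\kappa)^2F_k.\tag{9}$$

The bounds on $F_l$ and $\|g_l\|$ also hold for $l=K$.

We say that epoch $k$ *clears* mode $j$ if $\lambda_jT_k\ge b/d$. In that case $a_{kj}^2\le e^{-2b/d}\le\kappa^{-10}$, whereas $\lambda_j\rho_k\ge g_{kj}^2/(2\kappa^3)$. Hence

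$$g_{k+1,j}^2\approx\lambda_j\rho_k\qquad\text{if epoch }k\text{ clears }j.\tag{10}$$

A *leading mode* of epoch $k$ is a mode $j$ maximizing $y_{kj}^2$. It satisfies $\beta_k\ge1/(d\lambda_j)$, so by (8) it is cleared in epoch $k+1$.

The next lemma shows that the short step is bounded by the Polyak step [20], up to powers of $b$. As a result, the noise has very little effect on the objective value.

**Lemma 4.** *We have $\|g_k\|^2\lesssim F_k/\beta_k$. For $k\ge1$, we also have $\rho_k\lesssim\kappa^{-\delta}F_{k-1}$.*

*Proof.* Both $1/\lambda_j$ and $\phi_{kj}^{-2}$ are nonincreasing in $j$. Chebyshev's sum inequality with weights $y_{kj}^2$, together with (6), gives

$$\beta_k\|g_k\|^2\lesssim\beta_k\sum_j\frac{y_{kj}^2}{\phi_{kj}^2}\le\sum_j\frac{y_{kj}^2}{\lambda_j\phi_{kj}^2}\lesssim F_k.$$

By (8) and (9),

$$\rho_k\le\frac{T_k}{bm}\|g_k\|^2\lesssim\frac{\beta_{k-1}+\kappa^{1-\delta}}\kappa\cdot\frac{F_{k-1}}{\beta_{k-1}}\lesssim\kappa^{-\delta}F_{k-1}.\qquad\square$$

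Normalize $F_0=1$, and call the run *slow* if $F_k\ge\kappa^{-c}$ for all $k\le K$. We show that slow runs do not exist.

**Lemma 5.** *In a slow run, any $K_1$ consecutive epochs include one with $\beta_k\ge\kappa^{1-c}$.*

*Proof.* Suppose not, and discard the first of these epochs. By (8), the remaining $(2d+1)^J$ epochs satisfy $T_k+\beta_k\lesssim\kappa^{1-c}$. Using $1/\phi_{kj}\le2+2/(\lambda_jT_k)$, we obtain

$$\rho_k\lesssim\frac{T_k}m\sum_j\frac{y_{kj}^2}{\phi_{kj}}\lesssim\frac{T_k+\beta_k}mY_k\lesssim\kappa^{-c}Y_k.\tag{11}$$

By (9) and $Y_k\ge Z_k/\kappa$, every $Y_k$ lies in $[\kappa^{-4},\kappa)$. Divide this range into $J$ levels, each with endpoint ratio at most $\kappa^{c/2}$.

Take any subinterval of these epochs and consider its highest occupied level. Suppose that epochs $k$ and $k'\ge k+2$ at this level have a common leading mode $j$. This mode is cleared in epoch $k+1$, so (6), (10) and (11) give

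$$Y_{k'}\le d\,y_{k'j}^2\lesssim\max_{k<l\le k'}\rho_l\lesssim\kappa^{-c/2}Y_{k'},$$

which is impossible. Thus at most $2d$ epochs occupy the highest level. Removing them leaves at most $2d+1$ subintervals, each using fewer levels. By induction, an interval using at most $J$ levels has length at most $(2d+1)^J-1$. This is a contradiction. □

For $k\ge1$, let $u_{kj}=g_{1j}\prod_{l=1}^{k-1}a_{lj}$ be the noise-free evolution under the actual step sizes. Let $U_k$ be the set of modes not cleared in epochs $1,\dots,k-1$. By (6) and Lemma 4,

$$(g_{kj}-u_{kj})^2+(y_{kj}+\phi_{kj}u_{kj})^2\lesssim\lambda_j\kappa^{-\delta},\qquad u_{kj}^2\lesssim\kappa^{-10}\quad(j\notin U_k).\tag{12}$$

In a slow run $U_k$ is nonempty, since otherwise $F_k\lesssim\kappa^{-\delta}$. Let $i_k$ be the smallest maximizer of $\lambda_ju_{kj}^2$ over $j\in U_k$.

The sets $U_k$ are shrinking initial segments of $\{1,\dots,d\}$. Since $a_{kj}$ is nonincreasing in $j$, the index $i_k$ is nonincreasing in $k$. Therefore the pair $(U_k,i_k)$ changes at most $2d-2$ times.

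**Lemma 6.** *In a slow run, suppose that $\beta_{k_0}\ge\kappa^{1-c}$ and $k_0+12<K$. Then $(U_k,i_k)$ is not constant on $k_0+1\le k\le k_0+12$.*

*Proof.* Suppose that the pair equals $(U,i)$ throughout.

*Step 1: the steps stay long.* By Lemma 4 and (9), $Y_k\lesssim\kappa^{c-1}$ for $k\ge k_0$. Hence (8) and (9) give

$$\beta_k/\kappa\gtrsim(\beta_{k-1}/\kappa)^2\kappa^{-2c}\qquad(k>k_0).$$

By induction, $\beta_{k_0+l}/\kappa\gtrsim\kappa^{-(3\cdot2^l-2)c}\ge\kappa^{-\gamma/2}$ for $l\le12$.

Shift all epoch indices so that the twelve epochs are $0,\dots,11$. By (8) and (9), they satisfy

$$T_k\ge\kappa^{1-\gamma},\quad Z_k\ge\kappa^{-3\gamma},\quad Y_k\ge\kappa^{-1-3\gamma},\quad T_{k+1}=b\beta_k\big(1+O(\kappa^{-9\gamma})\big).\tag{13}$$

*Step 2: a scalar recursion.* Call a mode *steep* if $\lambda_j\ge\kappa^{2\gamma-1}$. Steep modes, including mode $d$, are cleared in all twelve epochs. Modes in $U$ are not cleared in epochs $0,\dots,10$. They are therefore not steep, and they satisfy $\phi_{kj}\approx\lambda_jT_k$ for $k\le10$.

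Put $W_k=\lambda_iu_{ki}^2$. By (12) and (13), the modes in $U$ carry a fraction $1-o(1)$ of $Z_k$, and

$$Z_k\approx T_k^2W_k\qquad(k\le10).$$

Now let $1\le k\le9$. For $j\in U$ we have $\lambda_j<b/(dT_{k+1})\le1/(d\beta_k)$, so

$$\sum_{j\in U}y_{kj}^2\le\frac{Z_k}{d\beta_k}\le\frac{Y_k}2.$$

For a mode that is not steep, the squared errors in (12) are $\lesssim\kappa^{-1-8\gamma}$. This is negligible compared with both $Y_k$ and $T_kW_k\approx Z_k/T_k$. Consequently the steep modes carry at least $Y_k/3$. From (6), (10) and the definition of $\rho_k$,

$$Y_k\approx\rho_{k-1}+\rho_k,\qquad m\rho_k\approx T_k(T_kW_k+\rho_{k-1})\approx Z_k+T_k\rho_{k-1}.$$

Substitute $Z_k\approx T_{k+1}Y_k$. The term $T_{k+1}\rho_k$ can be absorbed on the left, because $T_{k+1}/m\le b/M$. We obtain

$$\rho_k\approx\frac{T_k+T_{k+1}}m\rho_{k-1}\lesssim\frac{\rho_{k-1}}M,\qquad Y_k\approx\rho_{k-1},\qquad T_{k+1}\approx\frac{T_k^2W_k}{\rho_{k-1}}.\tag{14}$$

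Let $\chi_k=\lambda_iT_k$, $z_k=\log\chi_k$ and $w=\log(m\lambda_i)\ge\log M$. For $k\le10$ we have $z_k\le\log b$ and

$$\log(W_{k+1}/W_k)=2m\log(1-\chi_k/m)=-2\chi_k+O(1).$$

Dividing consecutive instances of the last relation in (14) gives, for $1\le k\le8$,

$$z_{k+2}=3z_{k+1}-2z_k-\max\{z_k,z_{k+1}\}+w-2\chi_k+O(\log b).\tag{15}$$

*Step 3: the recursion forces $T_1$ and $T_2$ close to $T_i^*$.* Suppose that $1\le l\le8$ and $\chi_l<w/4$. If $z_{l+1}\ge z_l$, then (15) gives

$$z_{l+2}\ge w/2-O(\log b)>\log b,$$

which is false. So $z_{l+1}<z_l$, and in particular $\chi_{l+1}<w/4$. Equation (15) then shows that

$$R_l:=z_{l+2}-3z_{l+1}+3z_l\ge w/3.$$

If $\chi_k<w/4$ for some $1\le k\le4$, this argument applies successively to $l=k,\dots,k+4$. The identity

$$z_{k+6}+27z_k=R_{k+4}+3R_{k+3}+6R_{k+2}+9R_{k+1}+9R_k$$

then yields $28\log b\ge28w/3$, a contradiction.

Hence $0\le z_k\le\log b$ for $1\le k\le4$. Equation (15) now gives $2\chi_k=w+O(\log b)$ for $k=1,2$. Equivalently,

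$$T_k=T_i^*\big(1+O(\theta^2)\big)\qquad(k=1,2).\tag{16}$$

*Step 4: the noise excludes (16).* Let $\bar y_j=-(1-e^{-\lambda_jT_i^*})g_{1j}$. We have $a_{1j}=\exp(-\lambda_jT_1(1+O(b/M)))$. The logarithmic derivative of $1-e^{-x}$ with respect to $\log x$ lies in $[0,1]$. Therefore (16) implies

$$y_{1j}=\big(1+O(\theta^2)\big)\bar y_j+e_{1j}.$$

By (6) and (14),

$$\|e_1\|^2\le\sum_je_{1j}^2/\lambda_j\lesssim Y_1/M\le Z_1/M.$$

Since $\theta^2\ge1/\log M$, it follows that

$$\|\bar y\|^2=\big(1+O(\theta^2)\big)Y_1,\qquad\sum_j\bar y_j^2/\lambda_j=\big(1+O(\theta^2)\big)Z_1.$$

By (13) and (16), $b\beta_1=(1+O(\theta^2))T_i^*$. Thus

$$Q_i(g_1)=\|\bar y\|^2-\frac b{T_i^*}\sum_j\frac{\bar y_j^2}{\lambda_j}=O(\theta^2)Y_1.$$

For steep $j$, write $y_{1j}=-\phi_{1j}e_{0j}-\phi_{1j}a_{0j}g_{0j}+e_{1j}$. The squares of the last two terms are $o(Y_1)$. The steep modes carry at least $Y_1/3$, so $0<Y_1\le4\|e_0\|^2$. Hence $|Q_i(g_1)|=O(\theta^2)\|e_0\|^2$. Since $\lambda_i<\kappa^{2\gamma-1}\le\kappa^{-1/2}$, this contradicts (7) for epoch $0$. □

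**Lemma 7.** *Every run of $K$ regular epochs satisfies $F_K\le\kappa^{-c/2}F_0$.*

*Proof.* Otherwise (9) shows that the run is slow. Split it into $2d$ blocks of length $K_1+12$. By Lemmas 5 and 6, the pair $(U_k,i_k)$ changes within every block. But it changes at most $2d-2$ times. □

### 3.3 Convergence Results

**Theorem 1.** *Fix $d\ge2$, $D$, $\sigma$ and $\delta\in(0,1]$. There are constants $A=A(d,D,\sigma,\delta)$ and $C=d^{O(1/\delta)}$ with the following property. Suppose that Assumptions 1 and 2 hold and $0\le\tau\le\kappa^{-\delta}$. Then, for every initial point, every $\eta_0\in(0,1]$ and every $\varepsilon\in(0,1)$, MB-SARAH-BB satisfies*

$$\mathbb E\,\mathcal N(\varepsilon)\le C\Big(1+\frac{\log(1/\varepsilon)}{\log\kappa}\Big).$$

*Proof.* Take $C=8K/c$. If no $A$ worked, the counterexamples would form an admissible sequence. It therefore suffices to prove the bound for late members of such a sequence.

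By Lemma 1, $\mathbb E[F_{k+1}\mid\text{past}]\le(1+2dD^2/b)F_k$. Put $\Delta=\frac c2\log\kappa$ and

$$X_l=\max\Big\{\log\frac{F_{1+(l+1)K}}{F_{1+lK}},\,-\Delta\Big\},$$

with $X_l=-\Delta$ if the minimizer has already been reached. By Lemmas 3 and 7, $X_l=-\Delta$ with conditional probability $1-o(1)$. The conditional mean of its positive part is at most $(1+2dD^2/b)^K\le2$. Hence $\mathbb E[X_l\mid\text{past}]\le-\Delta/2$.

Let $h=\log(\kappa/\varepsilon)+\log^+(F_1/F_0)$, and let $R$ be the first integer with $\sum_{l<R}X_l\le-h$. Up to time $R$, the partial sums are at least $-h-\Delta$. Optional stopping gives

$$\mathbb ER\le2+\frac{2\,\mathbb Eh}\Delta,\qquad\mathbb Eh\le\log(\kappa/\varepsilon)+2.$$

Finally, $\|g_{1+RK}\|^2\le F_{1+RK}\le\varepsilon F_0/\kappa\le\varepsilon\|g_0\|^2$. Thus $\mathcal N(\varepsilon)\le1+RK$, which proves the bound. □

**Remark 3.** Theorem 1 also holds for the adaptive rule of [16], scaled by $b/m$. This rule selects $\beta_k$ if $\beta_k/\alpha_k\le\vartheta$ and $\alpha_k$ otherwise, for a fixed $\vartheta\in(0,1)$ on which $A$ may depend. It satisfies $b\beta_k\le T_{k+1}\le b\beta_k/\vartheta$, which suffices everywhere except in Step 4 of Lemma 6. There, the modes in $U$ carry $(1-o(1))Z_1$ and satisfy $1/\lambda_j>dT_2/b$. Hence $b\alpha_1\ge(1-o(1))dT_2>T_2$. The rule must have selected $\beta_1$, so $T_2=b\beta_1$ as required.

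**Corollary 1.** *Let the $f_i$ be convex and twice continuously differentiable. Suppose that their Hessians at the minimizer $\omega_*$, together with the parameters, satisfy the hypotheses of Theorem 1. For each $\varepsilon\in(0,1)$, every initial point sufficiently close to $\omega_*$ satisfies*

$$\Pr\Big(\mathcal N(\varepsilon)\le4C\big(1+\log(2/\varepsilon)/\log\kappa\big)\Big)\ge3/4.$$

*Proof.* Suppose that counterexamples $\tilde\omega_0$ converge to $\omega_*$. Only finitely many batch sequences occur within the stated horizon. Pass to a subsequence along which the direction of $\tilde\omega_0-\omega_*$ converges, as do all step sizes on every batch sequence. The errors, divided by $\|\tilde\omega_0-\omega_*\|$, converge to a run of the method on the quadratic model. The convention for $s_k=0$ covers degenerate limits.

By Theorem 1 and Markov's inequality, the limiting run reaches accuracy $\varepsilon/2$ within the horizon on at least three quarters of the batch sequences. On these sequences the original runs eventually reach accuracy $\varepsilon$, a contradiction. □

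## 4 Comparison with Other Step Sizes

In this section we consider an admissible sequence with $\log M=o(\log\kappa)$, and we fix $r>0$. We normalize $\|g_0\|=1$ and assume

$$|g_{01}|\ge1/M,\qquad|g_{0d}|\ge1/M.\tag{17}$$

A uniformly random direction satisfies (17) with probability $1-o(1)$.

We use Höglund's Berry–Esseen theorem [21]. Suppose that a population of $n$ numbers has variance $\varsigma^2>0$ and third absolute central moment $\mu_3$. Center the sum of a uniform $b$-subset and divide it by $\varsigma\sqrt{b(1-b/n)}$. The resulting distribution function differs from the standard normal one by at most an absolute constant times $\mu_3/(\varsigma^3\sqrt{b(1-b/n)})$.

For the population $p^TH_iq$ with $p,q\ne0$, Assumption 1 gives $\mu_3/\varsigma^3\le D/\sigma$. Hence

$$\sup_x\Pr\big(|p^T\hat H_tq-x|<b^{-1}\|p\|_H\|q\|_H\big)=O(b^{-1/2}).\tag{18}$$

**Lemma 8.** *Uniformly in $g$ and $\eta>0$, an epoch satisfies*

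$$\|g^+\|_H\ge\frac{\min\{\eta,1\}^3}{(2+D)b^2}\|g\|_H$$

*with probability $1-O(b^{-1/2})$.*

*Proof.* Let $p$ be the $d$-th coordinate vector. Define $\psi_{m-1}=\eta p$ and $\psi_t=\eta p+(I-\eta\hat H_{t+1})\psi_{t+1}$. Then $\psi_t^Tv_t=\eta\sum_{l=t}^{m-1}p^Tv_l$. Consequently

$$g_d^+=h_t+\eta\psi_t^T\hat H_tv_{t-1},$$

where $h_t$, $\psi_t$ and $v_{t-1}$ do not depend on batch $t$.

Apply (18) conditionally on the other batches for $t=1,2$, and apply it also to $p^Tv_1$. With probability $1-O(b^{-1/2})$,

$$|g_d^+|\ge\frac\eta b\|\psi_t\|_H\|v_{t-1}\|_H\quad(t=1,2),\qquad\|v_1\|_H\ge\frac\eta b\|g\|_H.$$

Multiplying the recursion for $\psi_1$ by $p^T$ gives $\eta\le\|\psi_1\|_H+(1+\eta D)\|\psi_2\|_H$. One of these two norms is therefore at least $\min\{\eta,1\}/(2+D)$. Since $\|g^+\|_H\ge|g_d^+|$, the claim follows. □

### 4.1 Comparison with the Best-Tuned Constant Step Size

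**Theorem 2.** *Let $\eta_k\equiv\eta>0$, where $\eta$ may depend on the problem, the initial point and $r$. With probability $1-o(1)$,*

$$\mathcal N(\kappa^{-r})\ge\frac{r\log\kappa}{9\log M}.$$

*Proof.* Denote the right-hand side by $k_*$. Then $k_*=o(\sqrt b)$. Since $M^4<\kappa^{r/9}$, it suffices to prove $\|g_k\|\ge M^{-4k-2}$ for all $k\le k_*$.

If $\eta\ge1/M$, Lemma 8 and a union bound give, with probability $1-o(1)$,

$$\|g_k\|\ge\|g_k\|_H\ge M^{-4k}\|g_0\|_H\ge M^{-4k-1}\qquad(k\le k_*).$$

If $\eta<1/M$, put $a=(1-\eta/\kappa)^m\ge1/4$. By Lemma 1,

$$\mathbb E\|g_k\|^2\le(a^2+2dD^2/M)^k=O(a^{2k})\qquad(k\le M).$$

The same lemma shows that $a^{-k}g_{k1}$ is a martingale whose increments have variance $O(1/(\kappa M))$ for $k\le M$. By Doob's inequality and (17), with probability $1-O(M^2/\kappa)$ we have $|g_{k1}|\ge4^{-k}/(2M)$ for all $k\le M$. This implies the required bound. □

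**Remark 4.** Theorem 2 is tight up to a constant. For $\eta=(\log M)/M$, Lemma 1 gives $\mathbb E\|g^+\|^2\le\|g\|^2/M$.

To see the size of the separation, take $b=\lceil\log^2\kappa\rceil$ and $m=\lceil b^A\kappa\rceil$, with $A\to\infty$ arbitrarily slowly. The best constant step needs $\Omega(\log\kappa/(A\log\log\kappa))$ epochs for accuracy $1/\kappa$. The short BB rule needs $O(1)$ epochs of the same cost.

### 4.2 The Effect of the Parameter τ

**Theorem 3.** *Suppose that $\tau=\kappa^{-o(1)}$ and $\eta_0\in[1/M,b/M]$. Then MB-SARAH-BB satisfies $\mathcal N(\kappa^{-r})\to\infty$ in probability.*

*Proof.* By Lemma 3, any fixed number of initial epochs are regular with probability $1-o(1)$. The estimates (9) hold on this event, since their proof did not use the bound on $\tau$. We prove by induction that

$$T_k\ge\kappa^{1-o(1)},\qquad\kappa g_{k1}^2\ge\kappa^{-o(1)}F_k,\qquad\|g_k\|^2\ge\kappa^{-o(1)}.\tag{19}$$

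For $k=0$, this follows from the choice of $\eta_0$ and (17).

Suppose that (19) holds at $k$. Then $\phi_{k1}=\kappa^{-o(1)}$, and (6) and (9) give $\alpha_k\ge\kappa^2y_{k1}^2/Z_k\ge\kappa^{1-o(1)}$. Thus $T_{k+1}\ge b\tau\alpha_k\ge\kappa^{1-o(1)}$.

The second inequality propagates because (6) gives

$$F_{k+1}\lesssim a_{k1}^2F_k+\rho_k,\qquad\kappa g_{k+1,1}^2\gtrsim a_{k1}^2\kappa g_{k1}^2+\phi_{k1}^2\rho_k.$$

The third follows from

$$g_{k+1,d}^2\gtrsim\rho_k\ge\frac{T_k}{bm}\phi_{k1}\|g_k\|^2\ge\kappa^{-o(1)}.$$

Hence accuracy $\kappa^{-r}$ is not reached in any fixed number of epochs. □

### 4.3 Comparison with Arbitrary Step-Size Rules

**Theorem 4.** *Suppose that $\eta_k>0$ is chosen before epoch $k$ by any rule, which may use the entire problem and the past. With probability $1-o(1)$, $\mathcal N(\kappa^{-r})\ge(r-1)/20$.*

*Proof.* If $\eta_k\ge\kappa^{-3}$, Lemma 8 gives $\|g_{k+1}\|_H\ge\kappa^{-10}\|g_k\|_H$ with conditional probability $1-o(1)$.

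If $\eta_k<\kappa^{-3}$, the same bound holds surely. Indeed, $\|\hat H_tv\|_H\le D\|v\|_H$ and $m\le\kappa^2$, so

$$\|g_{k+1}-g_k\|_H\le m\eta_k(1+D\eta_k)^m\|g_k\|_H=o(\|g_k\|_H).$$

Therefore, with probability $1-o(1)$, we have $\|g_k\|^2\ge\kappa^{-20k}\|g_0\|_H^2\ge\kappa^{-20k-1}$ for all $k\le r$. □

## 5 Conclusions

On ill-conditioned quadratic sums with nondegenerate noise, the short BB step makes mini-batch SARAH faster than every constant step size by an unbounded factor. At polynomial accuracies it is within a constant factor of the best epoch-wise rule. For inner loops of length $\kappa^{1+o(1)}$ under our assumptions, Theorems 1 and 3 determine the role of the mixing weight: the epoch count is bounded over all initial points and all $\eta_0\in(0,1]$ exactly when $\tau$ is polynomially small in $\kappa$.

These results are asymptotic and compare methods with the same $b$ and $m$. The exponent in $C=d^{O(1/\delta)}$ is very large, and $A$ comes from a compactness argument. We report no experiments and make no claim about the gain at practical problem sizes. The sharp dependence on $d$, and a global version of Corollary 1, remain open.
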